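# A SHORT SOLUTION OF THE NETWORK INTERDICTION GAME BY NODE HEIGHTS

Claude

*Autonomous unpublished manuscript*

An evader chooses a path between two nodes of a finite directed network, an interdictor chooses an arc, and each arc has a known positive detection probability. Washburn and Wood (1995) solved this game by appeal to the max-flow min-cut theorem and flow decomposition. We prove their theorem without using either result, linear programming duality, or the minimax theorem. Each node is given a height, flow runs downhill, and the nodes are lifted until the flow balances. A gap in the heights is then the interdictor's cut, and the evader walks downhill. A separate, discrete version of the lifting step gives a self-contained proof that both strategies can be found in polynomial time. We also recover the solution for several interdictors when the scaled inspection probabilities on a minimum cut do not exceed one.

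---

An evader must travel from node $s$ to node $t$. An interdictor, who does not know the route, watches one arc $k$ and detects the evader with probability $p_k>0$ if the route uses that arc. Give arc $k$ the capacity $1/p_k$, and let $f$ be the smallest capacity of a cut. The main theorem of Washburn and Wood (1995), contained in their Theorems 1 and 2, is that this zero-sum game has value $1/f$. The interdictor should randomize over a minimum cut in proportion to capacity, and the evader's linear program over paths has the same value as its relaxation to flows. They attribute the interdictor's rule, stated without proof, to Wollmer (1964).

Their proof is brief because it cites the theory of Ford and Fulkerson (1962). Written out in full, it takes a maximum flow, forms the residual network, argues by augmenting paths that some cut is saturated, and separates the paths of the flow from its cycles. Polynomial time rests on the analysis of shortest augmenting paths by Edmonds and Karp (1972). A second standard route obtains the cut by thresholding a dual solution, and so needs linear programming duality first. The original argument of Ford and Fulkerson (1956) works by averaging maximum flows and exchanging pieces of their paths.

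The proof below consists of one extremal choice, tested by moving a single node, followed by the pigeonhole principle. It needs no residual network, rerouting or duality, and the flow it produces has no cycles to remove.

The ingredients have a history. Heights, surpluses and cuts at height gaps are familiar from the push-relabel method of Goldberg and Tarjan (1988). Sato, Aomori and Tanaka (2009) proposed solving maximum flow problems with circuits of saturating resistors, and Takahashi (2011) proved that a similar circuit has a unique, globally stable equilibrium. Li and Wice (2026) also work with flows determined by heights. The closest work is that of Trabelsi (2026), who certifies a maximum flow by exactly our formula (3), which he traces to classical convex-cost flow theory, together with a gap in the heights. He constructs the heights from a maximum flow and a minimum cut, using the max-flow min-cut theorem. We go in the opposite direction: we get the heights directly, by Perron's (1923) device of taking a largest subsolution, and the gap is then forced. Our contribution is the resulting short proof, not these devices or the theorems.

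Section 1 fixes notation, and Section 2 proves the main theorem. Section 3 treats computation and other forms of the evader's strategy, Section 4 treats several interdictors, and Section 5 concludes. No proof relies on a cited result.

## 1. DEFINITIONS AND NOTATION

Let $G=(N,A)$ be a finite directed network with $n$ nodes, none of them isolated. Let $s\ne t$ be nodes, and assume that the set $L$ of simple $s$-$t$ paths is nonempty. Nodes other than $s$ and $t$ are *inner*. Arc $k$ has detection probability $p_k\in(0,1]$ and *capacity* $u_k=1/p_k$.

A *cut* is a set $S\subset N$ containing $s$ but not $t$. Its *forward* arcs, which form the set $A_S$, are those leaving $S$. Its *backward* arcs are those entering $S$. Its capacity is $u(S)=\sum_{k\in A_S}u_k$, and we put $f=\min_S u(S)$. Every path in $L$ contains a forward arc of every cut, so $f>0$.

Given amounts $y_k\ge0$ on the arcs, the *surplus* of a node is its inflow minus its outflow. We call $\mathbf y$ a *flow* if every inner node has surplus zero. Its *value* $|\mathbf y|$ is the net outflow from $s$. Adding the surpluses of the nodes in a cut gives

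$$|\mathbf y|=\sum_{k\text{ forward}}y_k-\sum_{k\text{ backward}}y_k. \tag{1}$$

A *height vector* is a vector $\mathbf h\in[0,n]^N$ with $h_s=n$ and $h_t=0$. The *drop* of arc $k=(i,j)$ is $\Delta_k=h_i-h_j$. A flow $\mathbf y\le\mathbf u$ is *downhill* if, for some height vector,

$$y_k=0\ \text{ whenever }\Delta_k\le0,\qquad y_k=u_k\ \text{ whenever }\Delta_k\ge1. \tag{2}$$

## 2. THE BASIC GAME

The interdictor chooses a probability distribution $\mathbf x$ on $A$, and the evader chooses one on $L$. If $y_k$ is the probability that the evader's path uses arc $k$, the probability of detection is $\sum_k x_kp_ky_k$. The evader therefore faces the following problem.

### Problem LP1

$$v_1=\min\{v:\ p_ky_k\le v\text{ for all }k,\ \ \mathbf y\text{ gives the arc probabilities of a distribution on }L\}.$$

Each such $\mathbf y$ is an average of incidence vectors of paths, and hence a flow of value 1. Thus the next problem is a relaxation, and $v_2\le v_1$.

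### Problem LP2

$$v_2=\min\{v:\ p_ky_k\le v\text{ for all }k,\ \ \mathbf y\text{ is a flow of value }1\}.$$

A downhill flow solves both problems.

**Lemma 1.** *A downhill flow exists.*

**Proof.** For each height vector, put

$$y_k=u_k\min\{1,\max\{0,\Delta_k\}\}. \tag{3}$$

Then $\mathbf 0\le\mathbf y\le\mathbf u$ and (2) holds, so we need only make the inner surpluses zero.

The height vectors for which all inner surpluses are nonnegative form a compact set. This set is nonempty, because inner nodes placed at height 0 have no outflow. Choose a member that maximizes $\sum_i h_i$.

Suppose that an inner node $i$ has positive surplus. It receives flow from a strictly higher node, so $h_i<n$. Lift $i$ slightly. Its surplus stays positive by continuity. No other surplus falls, because $i$ now receives no more and sends no less on each arc. This contradicts maximality. ∎

**Lemma 2.** *Every downhill flow has value $f$, the largest value of any flow $\mathbf y\le\mathbf u$.*

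**Proof.** By (1), no flow $\mathbf y\le\mathbf u$ has value above $f$. The sorted heights of a downhill flow go from 0 to $n$ in $n-1$ steps, so some step is at least 1. The nodes above that step form a cut $S$. By (2), its forward arcs are full and its backward arcs are empty. Hence (1) gives $|\mathbf y|=u(S)\ge f$. ∎

In particular, the cut at the gap is a minimum cut.

**Theorem 1.** *We have $v_1=v_2=1/f$, and **LP1** has an optimal distribution that uses at most $|A|$ paths.*

**Proof.** If $(\mathbf y,v)$ is feasible for **LP2**, then $\mathbf y\le v\mathbf u$, and (1) applied to a minimum cut gives $1\le vf$. So $1/f\le v_2\le v_1$.

Now take a downhill flow. Its positive arcs strictly descend, so none enters $s$, and the outflow from $s$ is $f$. As long as some outflow from $s$ remains, follow positive arcs from $s$. The walk cannot get stuck at an inner node and cannot repeat a node, so it reaches $t$ along a simple path. Let the weight of this path be the smallest flow on its arcs, and subtract that weight along the path. What remains is a flow with fewer positive arcs.

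We obtain at most $|A|$ paths. Their weights total $f$, and the weights of those through arc $k$ total at most $u_k$. Dividing the weights by $f$ gives a distribution that uses each arc $k$ with probability at most $u_k/f$. Hence $v_1\le1/f$. ∎

**Theorem 2.** *The game has value $1/f$, and the distribution in Theorem 1 is optimal for the evader. For any minimum cut $S$, an optimal strategy for the interdictor is*

$$x_k^*=\frac1{p_kf}\quad(k\in A_S),\qquad x_k^*=0\quad(k\notin A_S).$$

**Proof.** The entries of $\mathbf x^*$ sum to $u(S)/f=1$. Every path contains some $k\in A_S$, so it is detected with probability at least $p_kx_k^*=1/f$. The distribution in Theorem 1 is detected with probability at most $1/f$, whichever arc is watched. ∎

This completes the proof of the main theorem.

## 3. COMPUTATION AND SIMPLE CONSEQUENCES

### 3.1. Polynomial Time

Only Lemma 1 was nonconstructive. Since the later arguments use (2) and not (3), we may choose the flow freely on arcs whose drop lies strictly between 0 and 1. We use this freedom by lifting nodes in steps of $1/3$, increasing flow only at drop $2/3$, and decreasing it only at drop $1/3$.

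The procedure does use augmenting paths. It is a variant of the primal-dual method of Ford and Fulkerson (1962), with relaxed slackness conditions like those of Bertsekas and Eckstein (1988) and rounds like the phases of Dinic (1970). Its analysis needs no facts about shortest paths.

**Theorem 3.** *A downhill flow, a minimum cut and the optimal strategies of Theorem 2 can be found in $O(n|A|^2)$ arithmetic operations and comparisons. For rational $p_k$, the running time is polynomial in the input length.*

**Proof.** Start with $\mathbf y=\mathbf 0$ and every node, including $s$, at height 0. An arc $k=(i,j)$ permits a *move*

- from $i$ to $j$ if $\Delta_k=2/3$ and $y_k<u_k$;
- from $j$ to $i$ if $\Delta_k=1/3$ and $y_k>0$.

Let $R$ be the set of nodes currently reachable from $s$ by moves. Perform the following round $3n$ times.

1. While $t\in R$, take a sequence of moves from $s$ to $t$ with no repeated node. Increase $\mathbf y$ on the arcs traversed forward and decrease it on those traversed backward, by the largest common amount that keeps $\mathbf 0\le\mathbf y\le\mathbf u$.
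2. Lift every node of $R$ by $1/3$.

The vector $\mathbf y$ remains a flow, and we claim that (2) always holds. It holds at the start. Step 1 changes only arcs about which (2) says nothing. Step 2 imposes a new requirement in just two cases:

- An arc leaving $R$ goes from drop $2/3$ to drop 1. It is full, since otherwise its head would be in $R$.
- An arc entering $R$ goes from drop $1/3$ to drop 0. It is empty, since otherwise its tail would be in $R$.

Node $s$ is lifted in every round and $t$ in none. So the final heights form a height vector, and the final flow is downhill.

During Step 1 the drops are fixed, so each $y_k$ can change in only one direction. Every augmentation takes some $y_k$ to its bound, where it stays for the rest of the round. A round therefore needs at most $|A|+1$ searches, each costing $O(|A|)$. Finding the gap and extracting the paths cost a further $O(|A|^2)$.

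For rational data, let $q$ be the product of the denominators of the $u_k$. All flow amounts and path weights are multiples of $1/q$ between 0 and $\max_k u_k$, so they have polynomial length. ∎

### 3.2. The Markovian Strategy

Washburn and Wood remark that the evader can choose arcs one at a time, provided that cycles are first removed from the flow. A downhill flow $\mathbf y$ needs no such preparation. Let the evader leave each node along arc $k$ with probability proportional to $y_k$. As in Theorem 1, the walk descends to $t$.

Each arc $k$ is used with probability $y_k/f$, so this strategy is optimal. To see this, note that the claim holds for arcs leaving $s$, and proceed in order of decreasing height. If it holds for the arcs entering an inner node, that node is visited with probability equal to its inflow divided by $f$. Inflow equals outflow, so the claim holds for the arcs leaving the node.

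### 3.3. Starting From a Given Flow

Any optimal solution $\mathbf y$ of **LP2** can be converted into an optimal path distribution. Delete the arcs with $y_k=0$ and give the others capacity $y_k$. By (1), every cut now has capacity at least 1, and in particular an $s$-$t$ path remains. Our constructions use only positivity of the capacities. They therefore give a distribution on at most $|A|$ paths that uses each arc $k$ with probability at most $y_k$.

## 4. SEVERAL INTERDICTORS AND ONE EVADER

Suppose now that $m$ interdictors are deployed, with $z_k$ of them on arc $k$. Against a path $l$, allow any payoff $V$ satisfying

$$\max_{k\in l}\,p_k\min\{1,z_k\}\ \le\ V(\mathbf z,l)\ \le\ \sum_{k\in l}p_kz_k. \tag{4}$$

One example is the probability of at least one detection when inspections are independent. Washburn and Wood obtain the required random deployment from Farkas' lemma. The systematic sampling method of Madow (1949) gives it explicitly.

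**Theorem 4.** *Let $S$ and $\mathbf x^*$ be as in Theorem 2, and suppose that $m\mathbf x^*\le\mathbf 1$. There is a random set of $m$ distinct arcs that contains each arc $k$ with probability $mx_k^*$. For every payoff satisfying (4), the game has value $m/f$, watching any such random set is optimal, and every optimal evader strategy of the basic game remains optimal.*

**Proof.** Partition $[0,m)$ into half-open intervals of lengths $mx_k^*$, one for each $k\in A_S$. Draw $\theta$ uniformly from $[0,1)$, and select the intervals containing $\theta,\theta+1,\dots,\theta+m-1$. Each interval contains at most one of these points, and it contains one with probability equal to its length. This gives the random set.

Every path contains some $k\in A_S$, so the left side of (4) has expectation at least $p_kmx_k^*=m/f$. Conversely, if $\mathbf y$ gives the arc probabilities of an optimal strategy in the basic game, then for every $\mathbf z$ the right side has expectation $\sum_k z_kp_ky_k\le m/f$. ∎

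This is Theorem 3 of Washburn and Wood, in the form given in their conclusions. Their formal statement starts from a vector $\mathbf x\le\mathbf 1$, supported on the forward arcs of a cut $S$, with $\mathbf x/m$ optimal in the basic game. Their proof also uses that each forward arc is the only forward arc on some path. These conditions give $x_k\ge mu_k/f$ on $A_S$. Summing gives $m\ge mu(S)/f\ge m$, so $S$ is a minimum cut and $\mathbf x=m\mathbf x^*$. Theorem 4 therefore applies.

The condition on the cut cannot simply be omitted. Take a single path of three arcs, with every $p_k=1/2$ and $m=2$. The vector $\mathbf x=(1,0,1)$ meets the other conditions. It is not optimal for the payoff that equals 1 when both interdictors watch the middle arc and $1/2$ otherwise, although this payoff satisfies (4).

## 5. CONCLUSIONS

The basic interdiction game is solved by lifting the nodes as far as possible without creating a deficit at an inner node. The resulting heights describe both optimal strategies. The interdictor watches the arcs that descend across a gap, in proportion to $1/p_k$. The evader leaves each node along arc $k$ with probability proportional to $\min\{1,\max\{0,\Delta_k\}\}/p_k$. The only fact from analysis that the proof uses is that a continuous function attains its maximum on a nonempty compact set.

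Lifting in steps of $1/3$ replaces that fact by a finite procedure. Its operation count matches the bound of Edmonds and Karp, and we claim no gain in speed. We have not addressed games with several interdictors in which some $mx_k^*$ exceeds 1.
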